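# Coalitional stability under coarse externalities: non-existence and a sharp threshold with random preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coalition formation problems with $n$ agents, all coalitions permissible, and uniformly random preferences. An agent cares about her own coalition and, possibly, about one public indicator of the partition. First, we show that under myopic expectations the expected number of stable partitions is asymptotic to $n/\log^2 n$, whatever the indicator. Nevertheless, if the indicator is the number of coalitions or the list of their sizes, the stable set is empty with probability tending to one. This holds even when only $\sqrt n\log^3 n$ agents care about the indicator and the others have no externalities. We then show that richer externalities restore stability. If all agents care about a uniformly random indicator with $K\ge2$ values, existence has a sharp threshold at $\log K=\frac12\sqrt{n/\log n}$. With probability tending to one, there is no stable partition below the threshold, and there are $(1+o(1))n/\log^2n$ above it.

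Economic Literature Classification Numbers: C71, C78, D62.

## 1 Introduction

We ask how often a coalition formation problem with externalities has a stable partition, and how the answer depends on what agents care about outside their own coalition.

In applications, externalities usually pass through a coarse summary of the partition. The profit of a cartel in a linear Cournot market depends on how many cartels form. In symmetric models of customs unions and public good agreements, payoffs depend on the sizes of the other coalitions (Bloch, 1996; Yi, 1997). We call such a summary an *indicator*.

Small examples show that externalities can destroy stability (Sasaki and Toda, 1996), so the literature has looked for sufficient conditions for existence (Mumcu and Saglam, 2010). Our starting point is Bonifacio, Fonseca-Mairena, and Neme (2025), who assume *myopic* expectations: deviators expect the agents they abandon to become singletons, and nobody else to move. For unrestricted preferences, their conditions require agents to share a collection of top partitions. For order-preserving preferences, where the agent's own coalition always comes first, they reduce the problem to one without externalities. This leaves open whether existence is the rule or the exception, and what happens between these two domains.

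We allow all coalitions and draw preferences uniformly at random. *Attentive* agents rank pairs consisting of their coalition and the value of the indicator. The remaining agents rank only their coalitions. The expected number of stable partitions turns out to be the same for every indicator, and asymptotic to $n/\log^2n$ (Proposition 1). This average is misleading.

Our first main result concerns anonymous externalities. Suppose that the indicator is the number of coalitions or the list of their sizes, and that at least $\sqrt n\log^3n$ agents are attentive. Then almost no problem has a myopically stable partition (Theorem 2). The same holds if abandoned agents are expected to stay together. When all agents are attentive, the probability of existence is at most $\exp(-(\frac18-o(1))\sqrt{n/\log n})$. We derive this from a general bound for indicators that take few values and are changed by typical deviations (Theorem 1).

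Our second main result locates the point at which stability appears. Let all agents be attentive, and let the indicator assign to each partition one of $K\ge2$ values, uniformly at random. Existence then has a sharp threshold at $\log K=\frac12\sqrt{n/\log n}$ (Theorem 3). Hence a binary random indicator almost never admits a stable partition, whereas unrestricted strict preferences almost always do.

The intuition is as follows. Coalitions that all their members rank highly serve both to build partitions and to block them. When deviations change the indicator, these two roles are played at different values of the indicator. A stable partition must then have a value at which highly ranked coalitions are unusually abundant. With all agents attentive, a given value has the required abundance with probability about $\exp(-\frac12\sqrt{n/\log n})$, so a coarse indicator has too few values.

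Random preferences with externalities are studied in matching by dos Santos Braitt and Torres-Martínez (2021) and Piazza and Torres-Martínez (2024), who obtain asymptotic stability from the prudence of deviators. Herings, Predtetchinski, and Seel (2026) show that pairwise stable networks abound when utilities are independent across networks. The unrestricted case of Theorem 3 is a counterpart of their result, and likewise uses the independence of distant outcomes. Without externalities, Collins, Etemadidavan, and Khallouli (2020) simulate the core, and Bullinger and Kraiczy (2024) study individual deviations under additive preferences. Chin and Michelen (2026) prove that random roommate problems are typically unsolvable. There the expected number of solutions is bounded and the probability of existence decays polynomially. Here, with all agents attentive, the expectation diverges while the probability decays faster than any power of $n$.

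We borrow the integral formula for the probability of stability from Knuth (1976) and Pittel (1993). Showing that an instance conditioned on having a given solution is atypical is an idea used by Achlioptas and Coja-Oghlan (2008) and by Chin and Michelen (2026). The threshold, and the truncated second moment used to prove it, are modeled on the analysis of Derrida's (1981) random energy model.

Section 2 sets out the model. Section 3 contains the main results, Section 4 considers prudent expectations, and Section 5 concludes.

## 2 The model

Let $N=\{1,\dots,n\}$. Every non-empty $C\subseteq N$ is a permissible coalition. Let $\Pi$ be the set of partitions of $N$, and let $\pi(i)$ be the coalition of agent $i$ in $\pi$.

**Definition 1.** A **weak-myopic rule** assigns to each $\pi\in\Pi$ and each coalition $C\notin\pi$ a partition $\pi^C$ that contains $C$ and all coalitions of $\pi$ disjoint from $C$. The rule is **splitting** if agents outside $C$ who are apart in $\pi$ are also apart in $\pi^C$.

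Both rules of Hart and Kurz (1983) are splitting. Under the *myopic* or $\gamma$-rule, abandoned agents become singletons. Under the $\delta$-rule, the remainder of each coalition stays together. The rule is fixed before anything is drawn at random.

A coalition $C\notin\pi$ *blocks* $\pi$ if $\pi^C\succ_i\pi$ for each $i\in C$. Let $\beta(\pi)$ be the number of coalitions that block $\pi$. The *stable set* is $\mathcal S=\{\pi:\beta(\pi)=0\}$. For the $\gamma$-rule, this is the stable set of Bonifacio et al. (2025).

**Definition 2.** Fix an **indicator** $s:\Pi\to T$, with $T$ finite, and a set $A\subseteq N$ of $k\ge1$ **attentive** agents. In the associated **random problem**, agent $i$ has a cost $x_i(C,t)$, uniform on $[0,1]$, for each coalition $C\ni i$ and each $t\in T$. If $i\notin A$, this cost does not depend on $t$. Apart from that, all costs are independent. Agent $i$ prefers $\pi$ to $\sigma$ if $x_i(\pi(i),s(\pi))<x_i(\sigma(i),s(\sigma))$.

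Costs are only a way of drawing uniform rankings. If $A=N$ and $s$ is injective, we obtain uniformly random strict preferences over $\Pi$. Blocking compares partitions in which the agent has different coalitions, so indifferences can be broken arbitrarily without changing $\mathcal S$. In particular, agents outside $A$ may be given order-preserving preferences.

Let $r>0$ solve $re^r=n$, and put
$$m=e^r=\frac nr,\qquad h=\sqrt m,\qquad H=h\big(1-e^{-k/(2m)}\big),\qquad L=r^2 .$$
Then $r\sim\log n$ and $h\sim\sqrt{n/\log n}$. Moreover, $H$ has order $\min\{k/h,h\}$, and $H=h-1$ when $A=N$.

Throughout, $n$ is large, and error terms are uniform over partitions, indicators, and rules. *With high probability* means with probability tending to one. We write $\omega(f)$ for a quantity whose ratio to $f$ tends to infinity.

We use the bounded differences inequality (McDiarmid, 1989): if a function $F$ of independent variables changes by at most $c_i$ when variable $i$ changes, then $\mathbb P(F>\mathbb EF+u)\le\exp(-2u^2/\sum_ic_i^2)$ for $u>0$.

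## 3 Results

### 3.1 The expected number of stable partitions

We begin with some counting facts. Let $B_\ell$ be the number of partitions of an $\ell$-element set, and let $B^*=n!\,e^{m-1}r^{-n}$. The formula of Moser and Wyman (1955) states that
$$B^*/B_n\sim r\sqrt{2\pi m}. \tag{1}$$

A coefficient of a non-negative power series is bounded in terms of the value of the series. By the exponential formula, for weights $w_j\ge0$ and any $z>0$,
$$\sum_{\tau}\prod_{C\in\tau}w_{|C|}\le \ell!\,z^{-\ell}\exp\Big(\sum_{j\ge1}w_j\frac{z^j}{j!}\Big), \tag{2}$$
where $\tau$ ranges over the partitions of an $\ell$-element set.

Apply the same argument with the variable $k/m$ for agents in $A$ and $v=(n-k)/m$ for the others. Since $(j/e)^j\le j!\le3\sqrt n\,(j/e)^j$ for $0\le j\le n$, we get
$$\sum_{\pi\in\Pi}\ \prod_{C\in\pi:\,C\cap A\ne\emptyset}w_{|C|}\le 9nB^*\exp\Big(\sum_{j\ge1}(w_j-1)\frac{r^j-v^j}{j!}\Big). \tag{3}$$
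We also use
$$\sum_{j>L}(4r)^j/j!=n^{-\omega(1)}. \tag{4}$$

Call an agent *irregular* in $\pi$ if her coalition has size $1$ or size greater than $L$. Let $\mathcal G_u$ be the set of partitions with at most $u$ irregular agents. In (2), take $z=r$, $w_j=e^j$ for these sizes, and $w_j=1$ otherwise. This gives
$$|\Pi\setminus\mathcal G_u|\le n^2e^{-u}B^*. \tag{5}$$

Given $\pi$, its *own costs* are $x_i=x_i(\pi(i),s(\pi))$. Write
$$x^C=\prod_{i\in C}x_i,\qquad y_i=\log(1+x_i),\qquad Y=\sum_iy_i .$$
Then $\sum_Cx^C=e^Y-1$ and $dx=e^Ydy$. For $x\in[0,1]^n$ and any partition $\tau$,
$$\sum_{C\in\tau}x^C\le\sum_ix_i\le2Y. \tag{6}$$

Given $x$, the coalitions $C\notin\pi$ block independently, with probabilities $x^C$. Therefore
$$\mathbb P(\pi\in\mathcal S\mid x)=\prod_{C\notin\pi}(1-x^C)\le\mathbb E[m^{-\beta(\pi)}\mid x]\le\Phi_\pi(x), \tag{7}$$
where $\Phi_\pi(x)=\exp\big(-(1-\frac1m)\sum_{C\notin\pi}x^C\big)$.

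The first lemma replaces this weight by a product measure. Let $Q$ be the law of $x\in\mathbb R_+^n$ under which the $y_i$ are independent exponential variables with rate $\lambda=m-4$. Exponential Markov gives $Q(Y>2r)\le2^ne^{-\lambda r}=e^{-\Omega(n)}$.

**Lemma 1.** *For each $\pi$ and each measurable $F\ge0$, both $\int_{[0,1]^n}F\,\Phi_\pi\,dx$ and $\int_{\mathbb R_+^n}F\,e^{1-e^Y}dx$ are at most $(n^4/B^*)\,\mathbb E_QF$. In particular, $\mathbb P(\pi\in\mathcal S)\le\mathbb E\,m^{-\beta(\pi)}\le n^4/B^*$.*

*Proof.* By (6), both measures have density at most $\exp(1+3Y-(1-\frac1m)e^Y)$ with respect to $dy$. Since $e^Y\ge m(1+Y-r)$, this is at most $e^{2-m+n-r}e^{-\lambda Y}$. Finally,
$$B^*e^{2-m+n-r}\lambda^{-n}=e^{1-r}\,\frac{n!\,e^n}{n^n}\Big(1-\frac4m\Big)^{-n}\le3\sqrt n\,e^{1+3r+o(1)}\le n^4.\qquad\square$$

**Proposition 1.** *The expectation $\mathbb E|\mathcal S|$ does not depend on $s$, on $A$, or on the weak-myopic rule. It is asymptotic to $n/\log^2n$.*

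*Proof.* The first claim follows from the equality in (7).

Let $\Gamma=\{Y\le2r,\ \max_iy_i\le r^2/m\}$, so that $Q(\Gamma^c)=n^{-\omega(1)}$. For $x\in\Gamma$ and $\pi\in\mathcal G_h$,
$$\sum_C(x^C)^2\le e^{\sum_ix_i^2}-1=o(1),\qquad\sum_{C\in\pi}x^C\le(h+4r)\max_ix_i=o(1).$$
Hence $\prod_{C\notin\pi}(1-x^C)=(1+o(1))e^{1-e^Y}$. By Lemma 1 and (5), the contributions of $\Gamma^c$ and of $\Pi\setminus\mathcal G_h$ are $o(1)$. Thus
$$\mathbb E|\mathcal S|=(1+o(1))B_n\int_0^\infty e^{1+Y-e^Y}\frac{Y^{n-1}}{(n-1)!}\,dY+o(1).$$

The logarithm of the integrand is concave. Its derivative at $r$ is $1-1/r$, and its second derivative is $-(1+o(1))m$ for $|Y-r|\le1/r$. By Laplace's method, the integral is asymptotic to $\frac{nm}{rB^*}\sqrt{2\pi/m}$. Now (1) gives $\mathbb E|\mathcal S|\sim n/r^2$. $\square$

### 3.2 Problems with coarse externalities

Existence depends on how often a deviation leaves the indicator unchanged. Let $\mathbf C$ be a random set that contains each agent independently with probability $1/(2m)$, and let $q=\mathbb P(\mathbf C\cap A\neq\emptyset)$. Then $q$ has order $\min\{1,k/m\}$, $qh\sim H$, and $k=O(nq)$.

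**Definition 3.** Let $\mathcal F(\pi)$ be the family of coalitions $C\notin\pi$ that meet $A$ and satisfy $s(\pi^C)=s(\pi)$. The **inertia** of $s$ at $\pi$ is $\kappa(\pi)=\mathbb P(\mathbf C\in\mathcal F(\pi))/q$.

Next, we measure the abundance of highly ranked coalitions at a value $t$. Put
$$g(C,t)=\prod_{i\in C}(1+x_i(C,t))^{-m}$$
if $C$ meets $A$, and $g(C,t)=0$ otherwise. The *score* of $t$ is
$$W_t=\sum_C\big(g(C,t)-\mathbb Eg(C,t)\big).$$

Its summands are independent. For $p\in\{1,2,3\}$ we have $\mathbb Eg(C,t)^p\le(pm-1)^{-|C|}$, and hence
$$\sum_C\mathbb Eg(C,t)^p\le(1+o(1))\,e^{r/p}\big(1-e^{-k/(pm)}\big).$$
The right side is $(1+o(1))H$ for $p=2$ and $o(H)$ for $p=3$. Since $e^u\le1+u+u^2/2+|u|^3$ for $|u|\le1$, it follows that
$$\sum_C\mathbb E\big[e^{\theta g(C,t)}-1-\theta g(C,t)\big]\le\theta^2H/2+o(H)\qquad(|\theta|\le1). \tag{8}$$
Each summand in (8) is non-negative and is at least $\log\mathbb Ee^{\theta(g-\mathbb Eg)}$. By exponential Markov,
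$$\mathbb P(W_t>aH)\le e^{-a^2H/2+o(H)}\qquad(0\le a\le1). \tag{9}$$

We now show that the score at a stable partition is large unless inertia is close to one. This takes two lemmas. The first bounds the part of the score that stability removes, namely
$$R_\pi(x)=\sum_{C\notin\pi}\mathbb E\big[g(C,s(\pi))\,\mathbf 1\{C\text{ blocks }\pi\}\mid x\big].$$

**Lemma 2.** *Suppose $H/\log n\to\infty$. For each $\pi$ there is $\Gamma_\pi\subseteq\mathbb R_+^n$ with $Q(\Gamma_\pi^c)\le e^{-\omega(H)}$ such that $R_\pi(x)\le(\kappa(\pi)+o(1))H$ on $\Gamma_\pi\cap[0,1]^n$.*

*Proof.* Let $\Psi_i=\int_0^{x_i}(1+u)^{-m}du$ and $p_i=\Psi_i/(1+\Psi_i)$. Then $0\le\Psi_i\le1/(m-1)$ and $0\le p_i\le1/m$. Also,
$$\mathbb E_Q\Psi_i=\frac1{2m-5},\qquad\mathbb E_Qp_i=\frac1{2m}+O(m^{-2}).$$

Let $f$ be the probability that a set containing each $i$ independently with probability $p_i$ belongs to $\mathcal F(\pi)$. It is multilinear in the $p_i$. For $i\in A$ we have $|\partial f/\partial p_i|\le1$. For $i\notin A$ we have $|\partial f/\partial p_i|\le\min\{1,k/m\}=O(q)$, because every member of $\mathcal F(\pi)$ meets $A$. Consequently,
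$$\mathbb E_Qf=q\kappa(\pi)+O\big((k+nq)/m^2\big)=q(\kappa(\pi)+o(1)).$$

Define $\Gamma_\pi$ by the conditions
$$Y\le2r,\qquad\sum_i\Psi_i\le\frac n{2m-5}+\frac1r,\qquad f\le\mathbb E_Qf+\frac qr.$$
By bounded differences, the second condition fails with probability $e^{-\Omega(n/r^4)}$. The third fails with probability at most
$$\exp\Big(-\Omega\Big(\frac{q^2m^2}{r^2(k+nq^2)}\Big)\Big)\le\exp\Big(-\Omega\Big(\frac{\min\{k,n/r^2\}}{r^2}\Big)\Big).$$
Since $H\le\min\{k/h,h\}$, we obtain $Q(\Gamma_\pi^c)\le e^{-\omega(H)}$.

Take $x\in\Gamma_\pi\cap[0,1]^n$. Then $\prod_i(1+\Psi_i)\le(1+o(1))h$. A coalition $C\in\mathcal F(\pi)$ contributes $\prod_{i\in C}\Psi_i$ to $R_\pi(x)$. These contributions add up to $f\prod_i(1+\Psi_i)\le(\kappa(\pi)+o(1))H$.

If $C$ meets $A$ and $s(\pi^C)\ne s(\pi)$, each attentive member has independent costs at the two values. Such a coalition contributes at most $\prod_{i\in C\setminus A}\Psi_i\prod_{i\in C\cap A}x_i/(m-1)$. By (6), these contributions add up to at most $(1+o(1))h\,(e^{4r/(m-1)}-1)=o(1)$. $\square$

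**Lemma 3.** *Suppose $H/\log n\to\infty$. Uniformly for $0\le a\le1$, each of*
$$\sum_\pi\mathbb E\big[m^{-\beta(\pi)};\,W_{s(\pi)}\ge(1+a)H\big],\qquad\sum_\pi\mathbb E\big[m^{-\beta(\pi)};\,W_{s(\pi)}\le(1-\kappa(\pi)-a)H\big]$$
*is at most $e^{-a^2H/2+o(H)}$.*

*Proof.* Fix $\pi$ and $|\theta|\le1$, let $\theta^-=\max\{-\theta,0\}$, and condition on the own costs $x$. For $C\notin\pi$, write $g=g(C,s(\pi))$, and let $I$ be $1$ if $C$ blocks and $0$ otherwise. Since $m^{-I}=1-(1-\frac1m)I$ and $1-e^{\theta g}\le\theta^-g$,
$$\mathbb E[m^{-I}e^{\theta g}]\le1+\mathbb E[e^{\theta g}-1]-\big(1-\tfrac1m\big)x^C+\theta^-\mathbb E[Ig].$$

Use $1+u\le e^u$ and multiply over $C\notin\pi$. Put $G_\pi=\sum_{C\in\pi}g(C,s(\pi))$, which is a function of $x$. By (8), and since $\sum_{C\in\pi}\mathbb Eg(C,s(\pi))\le n/(m-1)=o(H)$,
$$\mathbb E\big[m^{-\beta(\pi)}e^{\theta W_{s(\pi)}}\mid x\big]\le\Phi_\pi(x)\exp\big(\theta G_\pi+\theta^-R_\pi(x)+\theta^2H/2+o(H)\big). \tag{10}$$

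Let $\rho=\lambda/(\lambda+m)=\frac12+O(1/m)$. Under $Q$ the terms of $G_\pi$ are independent. For a coalition of size $j$ that meets $A$, we have $\mathbb E_Qe^{\theta g}\le1+\theta\rho^j+3^{-j}$. Lemma 1 and (3) give
$$\sum_\pi\int_{[0,1]^n}\Phi_\pi e^{\theta G_\pi}dx\le9n^5\exp\big(\theta(e^{\rho r}-e^{\rho v})+e^{r/3}-e^{v/3}\big)=e^{\theta H+o(H)}. \tag{11}$$

For the first sum, apply exponential Markov with $\theta=a$. By (10) and (11), the coefficient of $H$ in the exponent is $-a(1+a)+a^2/2+a=-a^2/2$.

For the second sum, the events $x\notin\Gamma_\pi$ contribute $e^{-\omega(H)}$ in total, by Lemmas 1 and 2. On $\Gamma_\pi$, take $\theta=-a$ and use Lemma 2. The terms involving $\kappa(\pi)$ cancel for each $\pi$, and the coefficient is
$$a(1-\kappa(\pi)-a)+a\kappa(\pi)+a^2/2-a=-a^2/2.\qquad\square$$

We can now bound the probability of existence. The case $b=0$ below concerns stable partitions.

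**Theorem 1.** *Consider a weak-myopic rule, and suppose $H/\log n\to\infty$. Fix $0<a<\eta\le1$. Let $\mathcal G\subseteq\Pi$ be a set on which $\kappa(\pi)\le1-\eta+o(1)$ uniformly. Then, for every $b\ge0$,*
$$\mathbb P\big(\min_\pi\beta(\pi)\le b\big)\le|s(\mathcal G)|\,e^{-a^2H/2+o(H)}+m^b\Big(e^{-(\eta-a)^2H/2+o(H)}+\frac{n^4|\Pi\setminus\mathcal G|}{B^*}\Big).$$

*Proof.* By (9), the first term bounds the probability that $W_t>aH$ for some $t\in s(\mathcal G)$. Outside that event, a partition with $\beta(\pi)\le b$ either lies in $\mathcal G$ and has $W_{s(\pi)}\le aH$, or lies outside $\mathcal G$.

Use $\mathbf 1\{\beta(\pi)\le b\}\le m^{b-\beta(\pi)}$. Lemma 3, with parameter $\eta-a-o(1)$, bounds the expected number of partitions of the first kind. Lemma 1 bounds the expected number of the second kind. $\square$

A constant indicator has inertia close to one. Theorem 1 therefore says nothing about problems without externalities.

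### 3.3 Problems with anonymous externalities

**Definition 4.** An indicator is **anonymous** if it depends only on the multiset of coalition sizes. It **reveals the number of coalitions** if $s(\pi)=s(\sigma)$ implies $|\pi|=|\sigma|$.

The number of coalitions and the list of their sizes have both properties.

**Theorem 2.** *Consider a splitting rule and an anonymous indicator that reveals the number of coalitions. Suppose $k\ge\sqrt n\log^3n$. Then*
$$\mathbb P(\mathcal S\ne\emptyset)\le e^{-(1/8-o(1))H}\to0.$$
*Moreover, for each fixed $\varepsilon\in(0,\frac12)$, with high probability every partition is blocked by more than $(\frac12-\varepsilon)H/\log n$ coalitions. If $s(\pi)=|\pi|$, it suffices to assume $k/\sqrt{n\log n}\to\infty$.*

*Proof.* Either assumption on $k$ gives $H/\log n\to\infty$. We apply Theorem 1 to $\mathcal G=\mathcal G_H$. By (5), $n^4|\Pi\setminus\mathcal G|/B^*\le e^{-H+o(H)}$.

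First, we show that $|s(\mathcal G)|\le e^{o(H)}$. This is clear if $s(\pi)=|\pi|$. In general, a partition in $\mathcal G$ has at most $H/L$ coalitions of size greater than $L$. Its list of sizes is determined by their sizes and by the multiplicities of the sizes up to $L$. Hence $|s(\mathcal G)|\le(n+1)^{L+H/L}$. This is $e^{o(H)}$, because $k\ge\sqrt n\log^3n$ implies $H/r^3\to\infty$.

Second, we show that $\kappa(\pi)=o(1)$ on $\mathcal G$. The probability that $\mathbf C$ contains an irregular agent is at most $H/(2m)=o(q)$. At most $nL$ pairs of agents share a coalition of size at most $L$, and at most $kL$ of these pairs meet $A$. So the probability that $\mathbf C$ meets $A$ and contains such a pair is at most $(kL+nLq)/(2m)^2=o(q)$.

In every remaining case in which $\mathbf C$ meets $A$, its members come from distinct non-singleton coalitions of $\pi$. Each coalition of $\pi$ then keeps an agent outside $\mathbf C$. Since the rule is splitting, $|\pi^{\mathbf C}|\ge|\pi|+1$, and the indicator changes.

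Thus Theorem 1 applies with $\eta=1$. For the first claim, take $a=\frac12$ and $b=0$. For the second, take $a=\varepsilon/2$ and $b=(\frac12-\varepsilon)H/\log n$, and note that $m^b\le e^{(1/2-\varepsilon)H}$. $\square$

The myopic core is contained in the stable set, and the singleton absorbing sets of the blocking dynamics are the stable partitions (Bonifacio et al., 2025). This gives the following consequence.

**Corollary 1.** *Under the $\gamma$-rule and the assumptions of Theorem 2, with high probability the core is empty and no absorbing set is a singleton.*

A single bit of the number of coalitions can already have this effect.

**Example 1.** Let $s(\pi)$ be the parity of $|\pi|$, take the $\delta$-rule, and suppose $k/\sqrt{n\log n}\to\infty$. The typical deviations in the proof of Theorem 2 add exactly one coalition, so they change $s$. Both conclusions of Theorem 2 follow by the same proof. $\Diamond$

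### 3.4 Problems with rich externalities: a sharp threshold

In this subsection $A=N$, so $H\sim h$. A *random $K$-valued indicator* assigns to the partitions independent uniform values in $\{1,\dots,K\}$, independently of the costs. We show that, for these indicators, the score identifies the exact threshold for existence.

The difficult case is that of two stable partitions with the same value, because they have the same costs on their common coalitions. For $\pi,\sigma\in\Pi$, define
$$J(\pi,\sigma)=\int\exp\Big(-e^Y-e^{Y'}-\sum_{C\in\pi\setminus\sigma}e^{-m\sum_{i\in C}y_i}-\sum_{C\in\sigma\setminus\pi}e^{-m\sum_{i\in C}y_i'}\Big).$$
Here $y,y'\in\mathbb R_+^n$ have sums $Y,Y'$ and satisfy $y_i=y_i'$ whenever $\pi(i)=\sigma(i)$. The integral is with respect to Lebesgue measure on the free coordinates.

**Lemma 4.** $\sum_{\pi,\sigma}J(\pi,\sigma)\le e^{-h+o(h)}$.

*Proof.* Let $J_j$ be the contribution of the pairs whose common coalitions cover $j$ agents, and let $\ell=n-j$. For every $\mu>0$, convexity gives $-e^Y\le\mu\log\mu-\mu-\mu Y$. Choosing the $j$ agents, their partition, and two partitions of the others, we obtain
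$$J_j\le\binom nj B_j\,(2\mu)^{-j}\big(\widetilde B_\ell\,\mu^{-\ell}\big)^2e^{2\mu\log\mu-2\mu}. \tag{12}$$
Here $\widetilde B_\ell\le B_\ell$ is the left side of (2) with weights $w_c=\mathbb E\exp(-e^{-m(y_1+\dots+y_c)})$, where the $y_i$ are independent exponentials with rate $\mu$. There are two cases.

**1. $j\le n/2$.** Take $\mu=m$. Then $w_c\le1-2^{-c}+3^{-c}$, so (2) gives $\widetilde B_\ell\le\ell!\,r^{-\ell}e^{m-h+o(h)}$. Since $rm=n$, (12) becomes
$$J_j\le\frac{n!\,e^n}{n^n}\cdot\frac{\ell!\,e^n}{n^\ell}\cdot\frac{B_j(r/2)^j}{j!}\,e^{-2h+o(h)}\le\frac{B_j(r/2)^j}{j!}\,e^{j^2/n}\,e^{-2h+o(h)}.$$
We have $\sum_{j\ge0}B_j(r/2)^j/j!=e^{h-1}$ and $n^{1/3}=o(h)$. So the terms with $j\le n^{2/3}$ add up to at most $e^{-h+o(h)}$.

For $n^{2/3}<j\le n/2$, apply (2) with $z=\log(j/\log n)$:
$$\frac{B_j(r/2)^j}{j!}\,e^{j^2/n}\le\Big(\frac r{2z}\,e^{j/n+1/\log n}\Big)^j\le0.9^j.$$
Indeed, the base is at most $\frac34e^{1/10}+o(1)$ if $j\le n/10$, and at most $\frac12e^{1/2}+o(1)$ otherwise. These terms add up to at most $e^{-2h+o(h)}$.

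**2. $j>n/2$.** Take $\mu=m/2$ and $z=r-\log4$. By (2), $B_j\le j!\,r^{-j}e^m$ and $B_\ell\le\ell!\,z^{-\ell}e^{m/4}$. Hence (12) gives
$$J_j\le\frac{n!\,e^n}{n^n}\,\ell!\Big(\frac{4r^2}{z^2n}\Big)^\ell e^{-(\log2-1/2)m}\le9n\,e^{-m/6},$$
where we used $4r^2\ell/(ez^2n)<1$. These terms are negligible, since $m=h^2$. $\square$

**Theorem 3.** *Consider a weak-myopic rule, let all agents be attentive, and let $s$ be a random $K$-valued indicator. Fix $\varepsilon\in(0,\frac12)$.*

*(i) If $2\le K\le\exp\big((\frac12-\varepsilon)\sqrt{n/\log n}\big)$, then $\mathcal S=\emptyset$ with high probability.*

*(ii) If $K\ge\exp\big((\frac12+\varepsilon)\sqrt{n/\log n}\big)$, then $|\mathcal S|/(n/\log^2n)\to1$ in probability. The same holds if $s$ is an injective indicator.*

*Proof of (i).* Fix $\pi$. For $\tau\ne\pi$, let $c_\tau$ be the probability that $\mathbf C\notin\pi$ and $\pi^{\mathbf C}=\tau$, given that $\mathbf C\ne\emptyset$. Then $\sum_\tau c_\tau\le1$. The event requires $\mathbf C\in\tau$, and $\mathbf C$ equals any given coalition with probability at most $1/(hm)$. So $c_\tau=O(r/h)$.

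Given $s(\pi)$, the inertia $\kappa(\pi)=\sum_\tau c_\tau\mathbf 1\{s(\tau)=s(\pi)\}$ is a sum of independent terms, and its mean is at most $1/K$. By bounded differences,
$$\mathbb P\big(\kappa(\pi)>1/K+1/r\big)\le e^{-\Omega(h/r^3)}.$$
Thus $\mathcal G=\{\pi:\kappa(\pi)\le1/K+1/r\}$ satisfies $n^4\,\mathbb E|\Pi\setminus\mathcal G|/B^*\to0$.

Apply Theorem 1 with $b=0$, conditionally on $s$, and average over $s$. If $K\le n$, take $\eta=\frac12$ and $a=\frac14$. If $K>n$, take $\eta=1$ and $a=1-\varepsilon/2$. In both cases the bound tends to zero. $\square$

*Proof of (ii).* Call a partition *bounded* if all its coalitions have size at most $L$. Write $Y_\pi$ for the value of $Y$ at the own costs of $\pi$. Call $\pi$ *good* if it is bounded and stable, $Y_\pi\le2r$, and $W_{s(\pi)}\le(1+\varepsilon/2)H$. Let $Z$ be the number of good partitions.

By (2) and (4), at most $\sum_{j>L}\binom njB_{n-j}\le n^{-\omega(1)}B^*$ partitions are not bounded. Lemmas 1 and 3 therefore give
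$$\mathbb E(|\mathcal S|-Z)=o(1).$$
By Proposition 1 and Chebyshev's inequality, it remains to prove
$$\mathbb E[Z(Z-1)]\le(1+o(1))(\mathbb E|\mathcal S|)^2. \tag{13}$$

Let $\mathcal N(\pi)=\{\pi\}\cup\{\pi^C:C\notin\pi,\ |C|\le L\}$. It has at most $M=e^{O(r^3)}$ elements. For distinct bounded $\pi$ and $\sigma$, put
$$\mathcal U=\mathcal N(\pi)\cup\mathcal N(\sigma),\qquad D=|\mathcal U|-|s(\mathcal U)|.$$
Reveal the values on $\mathcal U$ one at a time. Then $D$ counts the steps at which a value is repeated, and each step repeats a value with conditional probability at most $2M/K$. So $\mathbb P(D\ge d)\le(4M^2/K)^d$. For every fixed $c$, it follows that
$$\mathbb E[n^{cD};\,D\ge1]\le e^{o(h)}/K. \tag{14}$$

We sum the probability that $\pi$ and $\sigma$ are both good. There are three cases.

**1. $\mathcal N(\pi)\cap\mathcal N(\sigma)\ne\emptyset$.** If $\tau\in\mathcal N(\sigma)$, then $\sigma$ is obtained from $\tau$ by repartitioning at most $L^2$ agents, because $\sigma$ is bounded and the rule is weak-myopic. So each $\pi$ has at most $e^{O(r^5)}$ such partners $\sigma$.

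The event $s(\pi)=s(\sigma)$ has probability $1/K$. By Lemma 1, it contributes at most $n^4e^{O(r^5)}/K=o(1)$ in total.

If $s(\pi)\neq s(\sigma)$, the two vectors of own costs are independent. By (6), each must have sum at most $4r$. The total contribution is at most $B^*e^{O(r^5)}\big((4r)^n/n!\big)^2=o(1)$.

**2. $\mathcal N(\pi)\cap\mathcal N(\sigma)=\emptyset$ and $D=0$.** Let $E_\pi$ be the event that $Y_\pi\le2r$ and no coalition of size at most $L$ blocks $\pi$. When $Y_\pi\le2r$, (4) and (6) give $\sum_{|C|>L}x^C=o(1)$. Hence $\mathbb P(E_\pi)\le(1+o(1))\mathbb P(\pi\in\mathcal S)$, and neither probability depends on $s$.

Given $s$, the events $E_\pi$ and $E_\sigma$ involve disjoint sets of values, so they are independent. This case contributes at most $(1+o(1))(\mathbb E|\mathcal S|)^2$.

**3. $\mathcal N(\pi)\cap\mathcal N(\sigma)=\emptyset$ and $D\ge1$.** Fix $s$. Call $\tau\in\mathcal U$ *repeated* if another member of $\mathcal U$ has the same value. At most $2D$ partitions are repeated.

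Keep the requirement that $C$ does not block $\pi$ only when $|C|\le L$ and $\pi^C$ is not repeated, and do the same for $\sigma$. The post-deviation costs in the retained requirements are all distinct variables, and none is attached to the value $s(\pi)$ or $s(\sigma)$. Hence these requirements are independent given all costs at those two values.

A coalition omitted for $\pi$ has size greater than $L$, or belongs to $\pi$, or belongs to a repeated partition. When $Y_\pi\le2r$, (4) and (6) show that the omitted terms $x^C$ add up to at most $4r(2D+1)+o(1)$. The same holds for $\sigma$. So, when $Y_\pi,Y_\sigma\le2r$, the conditional probability that both partitions are stable is at most
$$n^{O(D)}\exp(-e^{Y_\pi}-e^{Y_\sigma}). \tag{15}$$

If $s(\pi)\ne s(\sigma)$, Lemma 1 bounds the expectation of (15) by $n^{O(D)}/(B^*)^2$. By (14), the total contribution is at most $e^{o(h)}/K=o(1)$.

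If $s(\pi)=s(\sigma)=t$, use
$$\mathbf 1\{W_t\le(1+\varepsilon/2)H\}\le e^{(1+\varepsilon/2)H-W_t}.$$
By (8), integrating the terms of $W_t$ with $C\notin\pi\cup\sigma$ gives a factor of at most $e^{h/2+o(h)}$. The centering constants of the other terms give a factor $e^{O(r)}$. So does the change of variables from $x$ to $y$, because $Y_\pi,Y_\sigma\le2r$. We drop the factors $e^{-g(C,t)}\le1$ for $C\in\pi\cap\sigma$. The probability that both partitions are good is then at most
$$n^{O(D)}\,e^{(3/2+\varepsilon/2+o(1))h}\,J(\pi,\sigma).$$
By (14) and Lemma 4, the total contribution is at most $e^{(1/2+\varepsilon/2+o(1))h}/K=o(1)$.

This proves (13). If $s$ is injective, then $s(\pi)\ne s(\sigma)$ and $D=0$ always, and the same argument applies. $\square$

## 4 Beyond weak-myopic expectations

With order-preserving preferences, the stable set does not depend on expectations. With anonymous externalities, expectations decide whether it is empty. Say that $C\notin\pi$ *prudently blocks* $\pi$ if each of its members prefers every partition containing $C$ to $\pi$. The next observation is in the spirit of Piazza and Torres-Martínez (2024).

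**Proposition 2.** *If all agents are attentive and the indicator reveals the number of coalitions, then with high probability some partition is not prudently blocked.*

*Proof.* No two of the $2^{n-1}-1$ partitions with two coalitions share a coalition, so their own costs are independent. Each has all own costs below $2/3$ with probability $(2/3)^n$. With high probability, one of them does.

A coalition that prudently blocks such a partition has all its members' costs below $2/3$ at every partition containing it. If its size is $c<n$, this involves at least $n-c$ values of $s$. The probability that any such coalition exists is at most
$$(2/3)^n+\sum_{c=1}^{n-1}\binom nc(2/3)^{c(n-c)}=o(1).\qquad\square$$

Thus, when all agents care about the number of coalitions, almost every problem has a prudently stable partition, but has no stable partition under either the $\gamma$-rule or the $\delta$-rule.

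## 5 Conclusions

Under uniformly random preferences, the expected number of stable partitions does not reveal whether one exists. Two features of the externality matter: how many values it distinguishes, and whether deviations change it. The number and the sizes of coalitions have few relevant values and, under splitting rules, are changed by typical deviations. They rule out stability in almost every problem, even when only a vanishing fraction of the agents cares about them. For random indicators with all agents attentive, we found the exact rate of growth of $\log K$ at which stability appears.

Our distribution imposes no sign on externalities, so the results do not conflict with existence theorems that assume positive or negative spillovers. We have not treated the case $K=1$, and we do not claim that the bounds on the number of attentive agents are optimal. A natural next question is whether myopic blocking dynamics can reach the stable partitions that exist above the threshold.
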